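# Distributed social power perception in Friedkin–Johnsen networks: a sharp stability threshold and a globally convergent modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals in an influence network can estimate their social power from what their neighbors report. When the estimates also serve as self-appraisals, the process is nonlinear. For general Friedkin–Johnsen networks, its convergence was known only under inequalities that prevent every partially stubborn individual from holding a majority of the power. We study this perception dynamics, due to Tian et al., assuming that all susceptibilities $a_i$ are below one. We prove that its equilibrium $p^*$ is exponentially stable whenever $p_i^*\le(1+a_i)/(4a_i)$ for all partially stubborn $i$. We also prove that $p^*$ attracts every positively invariant hyperrectangle that contains the origin and obeys explicit size bounds. The threshold is sharp in the worst case: at each power level above it, every anonymous, memoryless, differentiable local rule with the correct equilibria fails to be exponentially stable on some network. One additional scalar per individual removes this obstruction, and we give a modified local rule that converges exponentially on every network from every real initial condition. Under homogeneous stubbornness, the original dynamics converges from the whole simplex for every susceptibility below one.

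**Index terms.** Social power, reflected appraisal, Friedkin–Johnsen model, distributed estimation, stability.

## I. Introduction

The social power of a group member measures how much that member shapes the opinions of the group [2]. In the Friedkin–Johnsen (FJ) model [3], it is the weight of the member's initial opinion in the average final opinion [4]. Reflected appraisal feeds this quantity back into the network, because those who proved influential give more weight to themselves on the next issue. The feedback was analyzed in [5] for DeGroot averaging and in [6] for stubborn individuals.

Social power depends on the entire network, so an individual can at best estimate it. Local dynamics in which such estimates serve as self-appraisals were studied in [7], [8] for groups without stubbornness. For the FJ model, a linear estimator for fixed weights appears in [6, Remark 1]. Tian, Fontan, Kawano, Zhang, Kashima and Johansson [1] coupled this estimator with reflected appraisal. They showed that the resulting quadratic system has exactly one equilibrium $p^*$ in the simplex, and that $p^*$ is the equilibrium of true social power.

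To our knowledge, the best convergence result for general networks is [1, Theorem 2]. It requires each partially stubborn individual to satisfy an inequality that limits the influence accorded to them. This inequality fails in very simple networks, such as a star with at least three nodes and all susceptibilities equal to $1/2$. It also fails whenever a partially stubborn individual holds more than half of the power. For a common susceptibility $a$, [1, Theorem 5] allows any network, but requires an upper bound on $a$ that is below $0.65$. These results leave open whether local perception can fail, and whether some local rule succeeds on every network.

*Contribution:* We answer both questions for groups in which all susceptibilities $a_i$ are below one.

We first consider the dynamics of [1] unchanged. Within explicit size bounds, positive invariance of a hyperrectangle containing the origin implies exponential convergence from it (Theorem 1). This contains the convergence statements of both parts of [1, Theorem 2]. It also yields a weaker local condition than part (i) of that theorem, with a larger set of initial perceptions (Corollary 1). We then show that $p^*$ is exponentially stable if $p_i^*\le(1+a_i)/(4a_i)$ for all partially stubborn $i$ (Theorem 2).

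Next we show that this threshold cannot be raised for any susceptibility, either for the dynamics of [1] or for any other anonymous, memoryless, differentiable local rule with the correct equilibria (Theorem 3).

Finally, we let each individual store and pass on one more number, which sets their step size, and we truncate perceptions to $[0,1]$. This rule converges exponentially on every network and from every initial perception, under fixed weights and under reflected appraisal (Theorem 4). The same analysis removes the bound on $a$ from [1, Theorem 5] (Corollary 2).

Several ideas in the proofs come from earlier work. The weighted $\ell_1$ estimate and the difference identity (A.1) are from [1], and the product estimate in Lemma A.4 adapts a step of its uniqueness proof. We treat a dominant individual as negative feedback around a monotone system, in the manner of Angeli and Sontag [9]. Comparison with a rescaled equilibrium is familiar from [7], [8]. The instability mechanism is the one behind the secant condition [10] and the dichotomy for cyclic delay systems [11]. Our counterexamples realize a prescribed social power through flows, as in [12, Proposition 2].

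*Organization:* Section II recalls the model and the known results. Section III treats the original dynamics, Section IV the limits of memoryless rules, and Section V the modified rule. Section VI concludes. The longer proofs are in the appendices.

*Notation:* We write $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, $\mathbf 1_n$ for the all-ones vector, $\mathbf e_i$ for the standard basis vectors, and $\Delta_n$ for the probability simplex. Vector inequalities are entrywise, and $\Gamma_n(\mu,\nu)=\{p\mid\mu\le p\le\nu\}$. For real $\xi$, put $[\xi]_+=\max\{\xi,0\}$ and $\operatorname{sat}(\xi)=\min\{[\xi]_+,1\}$. Scalar functions act on vectors entrywise. The digraph of a nonnegative matrix $C$ has an edge $j\to i$ when $C_{ji}>0$, and $\mathcal N_i^+$ is the set of such $j$.

We use three standard facts about a continuous map $G$.

- The limit set $\Omega$ of a bounded trajectory is nonempty and compact, and $G(\Omega)=\Omega$.
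- A fixed point at which $G$ is differentiable is (locally) exponentially stable if and only if the Jacobian has spectral radius below one. For polynomial $G$, it is unstable if that radius exceeds one.
- If an exponentially stable fixed point attracts every point of a compact set, the convergence is exponential, uniformly on that set.

## II. Problem formulation

### A. True social power and reflected appraisal

In the FJ model, opinions follow $o(k+1)=AWo(k)+(I_n-A)o(0)$. Here $W$ is row-stochastic and $A=\operatorname{diag}(a_1,\dots,a_n)$ contains the susceptibilities.

**Assumption 1.** $0\le a_i<1$ for all $i\in\mathcal V$.

Individual $i$ is *fully stubborn* ($i\in\mathcal V_{\rm f}$) if $a_i=0$, and *partially stubborn* ($i\in\mathcal V_{\rm p}$) otherwise. The true social power is
$$x=(I_n-A)(I_n-W^\top A)^{-1}\mathbf 1_n/n.\tag{1}$$

Under reflected appraisal, the influence matrix is $W(x)=\operatorname{diag}(x)+(I_n-\operatorname{diag}(x))C$, where $C$ is a fixed row-stochastic matrix with zero diagonal. We call $(A,C)$ a *network*. Along a sequence of issues, true social power obeys
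$$x(s+1)=(I_n-A)\big(I_n-W(x(s))^\top A\big)^{-1}\mathbf 1_n/n.\tag{2}$$

### B. Perceived social power

Put
$$r_i=\frac{a_i}{1-a_i},\qquad b_i=\sum_jC_{ji}r_j,\qquad g(\xi)=\xi(1-\xi).$$
The perception rule of [1] is
$$p_i(s+1)=(1-a_i)\Big(\frac1n+\sum_jW_{ji}r_jp_j(s)\Big).\tag{3}$$
With $W=W(p(s))$ it becomes
$$p(s+1)=F(p(s)),\qquad F_i(p)=a_ip_i^2+(1-a_i)\Big(\frac1n+\sum_jC_{ji}r_jg(p_j)\Big).\tag{4}$$
We can write $F(p)=p+(I_n-A)E(p)$, where
$$E_i(p)=\frac1n-p_i-r_ig(p_i)+\sum_jC_{ji}r_jg(p_j).\tag{5}$$
Thus individual $j$ sends a flow $r_jg(p_j)$ along their outgoing edges, and individual $i$ corrects the imbalance $E_i$ with step size $1-a_i$. The flows cancel in the sum:
$$\mathbf 1_n^\top E(p)=1-\mathbf 1_n^\top p.\tag{6}$$

By [1, Proposition 2 and Theorem 1], systems (2) and (4) have the same unique equilibrium $p^*$ in $\Delta_n$, and its entries are positive. By (6), it is the only nonnegative zero of $E$. Individual $i$ is *dominant* if $p_i^*>1/2$.

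The result to be improved is [1, Theorem 2]. Its first part assumes
$$b_i\le r_i+2-\frac4n\qquad\text{for all }i\in\mathcal V_{\rm p}.\tag{7}$$
It states that a hyperrectangle $\mathcal H$ with sides $[0,1/2]$ for $i\in\mathcal V_{\rm p}$ is positively invariant and is attracted exponentially to $p^*$. Its second part assumes in addition that $\sum_{j\in\mathcal V_{\rm p}}C_{ji}\frac{1+3a_j}{4a_j}<\frac1{a_i}+\frac4n$ for all $i\in\mathcal V_{\rm p}$. It gives the same conclusion for a hyperrectangle $\mathcal M$ with sides $[-\frac{1-a_i}{4a_i},\frac{1+a_i}{4a_i}]$. In both parts, the sides for $i\in\mathcal V_{\rm f}$ are any sufficiently large intervals. By [1, Proposition 3], condition (7) implies that no member of $\mathcal V_{\rm p}$ is dominant.

**Problem.** (Reach of distributed perception)

(i) How much power can an individual hold before (4), or any memoryless local rule, can lose stability?

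(ii) Is there a local rule that converges to $p^*$ on every network and from every initial perception?

## III. Convergence of the perception dynamics

### A. Invariant sets and convergence

Our first result does not require $F$ to be a contraction, and it allows a dominant individual.

**Theorem 1.** (Invariance implies convergence) *Under Assumption 1, let $\mathcal B=\Gamma_n(\mu,\nu)$ contain the origin and be positively invariant for system (4). Suppose that every $i\in\mathcal V_{\rm p}$ satisfies*
$$\mu_i>-\frac{1-a_i}{2a_i},\qquad\nu_i<\frac1{2a_i},\qquad\text{and }\ \nu_i\le1\ \text{ if $i$ is dominant}.\tag{8}$$
*Then $p^*$ is exponentially stable, and every trajectory starting in $\mathcal B$ converges exponentially to $p^*$.*

The proof is in Appendix B. Under (7), the last requirement in (8) is void, and both $\mathcal H$ and $\mathcal M$ satisfy the other two. Theorem 1 therefore covers both. It also gives conditions that each individual can check locally.

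**Corollary 1.** (Local conditions) *Under Assumption 1, let numbers $\nu_i\in(0,1]$, $i\in\mathcal V_{\rm p}$, satisfy*
$$a_i\nu_i^2+(1-a_i)\Big(\frac1n+\sum_{j\in\mathcal V_{\rm p}}C_{ji}r_j\,g(\min\{\nu_j,\tfrac12\})\Big)<\nu_i\qquad\text{for all }i\in\mathcal V_{\rm p}.\tag{9}$$
*Then $p^*$ is exponentially stable, and every trajectory of (4) with $0\le p_i(0)\le\nu_i$ for $i\in\mathcal V_{\rm p}$ converges exponentially to $p^*$. In particular, with $\hat a_i=\max\{a_i,1/2\}$, one may take $\nu_i=1/(2\hat a_i)$ whenever*
$$b_i<\frac1{\hat a_i(1-\hat a_i)}-\frac4n\qquad\text{for all }i\in\mathcal V_{\rm p}.\tag{10}$$

*Proof.* Write the left side of (9) as $\psi_i(\nu_i)$, where $\psi_i(\xi)=a_i\xi^2+\psi_i(0)$. Then $\nu_i$ lies strictly between the two fixed points of $\psi_i$, and the smaller one, $\xi_i$, is below $1/(2a_i)$. By induction, $p_i(s)$ lies between $0$ and the $s$-th iterate of $\nu_i$ under $\psi_i$. These iterates decrease to $\xi_i$.

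Choose $\xi_i<\nu_i'<\min\{\nu_i,1/(2a_i)\}$ for $i\in\mathcal V_{\rm p}$, and $\nu_i'=1/n+b_i/4$ for $i\in\mathcal V_{\rm f}$. The set $\Gamma_n(0,\nu')$ is positively invariant, satisfies (8), and is entered in finite time. So Theorem 1 applies. For $\nu_i=1/(2\hat a_i)$, inequality (9) is equivalent to (10). ∎

Condition (10) is strictly weaker than (7). Indeed, $1/(\hat a_i(1-\hat a_i))$ equals $4>r_i+2$ if $a_i\le1/2$, and $r_i+2+1/r_i$ otherwise. The interval $[0,1/(2\hat a_i)]$ is also strictly larger than $[0,1/2]$. A bound of the same form as (10) was obtained for a special class of stars in [1, Theorem 4].

### B. A threshold on equilibrium power

Conditions (7) and (10) guard against all in-neighbors sending their largest flow at once. The next result depends only on the power that individuals hold at equilibrium. Define
$$\tau(a)=\frac{1+a}{4a}=\frac12+\frac{1-a}{4a}.$$

**Theorem 2.** (Dominance threshold) *Under Assumption 1, suppose that*
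$$p_i^*\le\tau(a_i)\qquad\text{for all }i\in\mathcal V_{\rm p}.\tag{11}$$

*(i) The equilibrium $p^*$ of system (4) is exponentially stable.*

*(ii) Suppose in addition that*
$$p_i^*\le1-r_i/4\qquad\text{for all }i\in\mathcal V_{\rm p}\text{ with }a_i<1/2.\tag{12}$$
*Then there is $\nu\ge p^*$ such that $\Gamma_n(0,\nu)$ is positively invariant and every trajectory starting in it converges exponentially to $p^*$. This includes the trajectory with $p(0)=0$.*

The proof is in Appendix B. Both conditions hold if no partially stubborn individual is dominant, so both follow from (7). Condition (11) is automatic for individuals with $a_i\le1/3$, and (12) is automatic for those with $p_i^*\le3/4$.

**Example 1.** (Conditions independent of $C$) Since $p_j^*\ge(1-a_j)/n$ for all $j$, we have $p_i^*\le(1+\sum_{j\ne i}a_j)/n$. Hence (11) and (12) hold for every $C$ if $\sum_ja_j\le n/2-1$, and also if $\max_ja_j\le1/2$. In contrast, take a star with $n\ge3$ and all $a_i=1/2$. Its center has $b_i=n-1$ and violates (7).

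## IV. Limits of memoryless perception

Above the threshold, system (4) can be unstable even for three individuals.

**Example 2.** (An unstable equilibrium) Take the cycle $1\to2\to3\to1$ with $(a_1,a_2,a_3)=(\frac9{10},\frac{216}{227},\frac{252}{263})$. At $p=(\frac56,\frac1{12},\frac1{12})$ the flows are $(\frac54,\frac32,\frac74)$, so $E(p)=0$ and $p=p^*$. The Jacobian of $F$ at $p^*$ has characteristic polynomial
$$\Big(\lambda-\frac32\Big)\Big(\lambda-\frac{a_2}6\Big)\Big(\lambda-\frac{a_3}6\Big)+\frac5{12}a_2a_3.$$
Because $a_2,a_3\in(0.95,1)$, this polynomial is positive at $-1/4$, and its roots sum to more than $1.8$. One root is therefore below $-1/4$, and the other two sum to more than $2$. Thus $p^*$ is unstable.

We now show that no other rule using the same information has a better threshold, subject to the following conditions.

**Definition 1.** A *memoryless local rule* for $n$ individuals is a time-invariant update
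$$p_i(s+1)=\mathcal P_i\Big(a_i,\,p_i(s),\,\{(j,a_j,C_{ji},p_j(s))\}_{j\in\mathcal N_i^+}\Big).\tag{13}$$
It is *consistent* if, on every network of $n$ individuals satisfying Assumption 1, the resulting map fixes $p^*$ and is differentiable in $p$ there. It is *anonymous* if it does not depend on the labels $i$ and $j$.

A rule may depend on $n$, and it need not be continuous in the network parameters. Since $W_{ji}(p)=(1-p_j)C_{ji}$ for $j\ne i$, the form (13) includes the rules sought in the Problem of [1]. System (4) is consistent and anonymous.

**Theorem 3.** (Optimality of the threshold) *Let $a\in(0,1)$ and $\tau(a)<\sigma<1$. The following statements hold for all $n$ larger than a bound that depends only on $a$ and $\sigma$.*

*(i) For every consistent, anonymous, memoryless local rule, there is a network of $n$ individuals satisfying Assumption 1, with $a_1=a$ and $p_1^*=\sigma$, on which $p^*$ is not exponentially stable. For system (4), the network can be chosen so that $p^*$ is unstable.*

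*(ii) If $\sigma>1/(2a)$, statement (i) also holds for rules that are not anonymous.*

The proof is in Appendix C. The mechanism is that a dominant individual's outgoing flow decreases when their perception increases. Above $\tau(a)$, the steady-state change in outflow is larger in modulus than the change in inflow that caused it. The rest of the group can return this flow almost intact, after a delay that the dominant individual cannot infer from local data.

## V. Convergence on arbitrary networks

### A. A common step size and homogeneous stubbornness

The instability disappears if all individuals use the same step size and keep their perceptions in $[0,1]$.

**Proposition 1.** (Common step size) *Under Assumption 1, let $0<\theta\le1-\max_ia_i$. Then $p^*$ is an exponentially stable equilibrium of*
$$p(s+1)=\operatorname{sat}\big(p(s)+\theta E(p(s))\big),\tag{14}$$
*and every trajectory starting in $[0,1]^n$ converges exponentially to $p^*$.*

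The proof is in Appendix D.

**Corollary 2.** (Homogeneous stubbornness) *Let $A=aI_n$ with $0<a<1$. For every $C$, every trajectory of the original system (4) with $p(0)\ge0$ and $\mathbf 1_n^\top p(0)\le1$ converges exponentially to $p^*$.*

*Proof.* By (4) and (6), $F$ maps this set of initial conditions into itself. On that set, (4) coincides with (14) for $\theta=1-a$. ∎

On $\Delta_n$, the homogeneous system is a special third-order multilinear PageRank iteration, for which the general convergence guarantee in [13] requires $a<1/2$. Theorem 5 of [1] requires $a\le\frac{n-4+\sqrt{17n^2-24n+16}}{8(n-1)}$. Corollary 2 covers the full range of $a$.

### B. A local rule with one additional scalar

The step size in (14) uses global information. It is enough, however, for each individual to learn the largest susceptibility upstream, which a standard max-consensus iteration provides. Let $c_i(0)=a_i$, and set
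$$\begin{aligned}
c_i(s+1)&=\max\{c_j(s)\mid j\in\mathcal N_i^+\cup\{i\}\},\\
p_i(s+1)&=\operatorname{sat}\Big(p_i(s)+(1-c_i(s))\Big[\frac1n-\frac{p_i(s)}{1-a_i}+\sum_jW_{ji}(s)r_jp_j(s)\Big]\Big).
\end{aligned}\tag{15}$$
Neighbors are taken in the digraph of $W$ for fixed weights, and in that of $C$ under reflected appraisal. Keeping $c_i=a_i$ and omitting the saturation gives back (3).

**Theorem 4.** (Global convergence) *Under Assumption 1, let $p(0)\in\mathbb R^n$ be arbitrary.*

*(i) If $W(s)=W$ is a fixed row-stochastic matrix, the perceptions in (15) converge exponentially to the true social power (1).*

*(ii) If $W(s)=W(p(s))$, they converge exponentially to $p^*$, for every $C$.*

The proof is in Appendix D. By Theorem 3(ii), no consistent memoryless local rule is exponentially stable on all networks of a large size. The variable $c_i$ supplies the nonlocal information that such rules lack.

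## VI. Conclusion

For groups of stubborn individuals, $(1+a)/(4a)$ is the exact worst-case threshold for exponentially stable perception by consistent, anonymous, memoryless local rules, and the dynamics of [1] attains it. With saturation and one more scalar per individual, perception converges globally on every network.

The sharpness concerns the worst network, and particular networks above the threshold can be stable. We have not proved that the extra condition (12) is needed for convergence from the origin. We also have no explicit rate in Theorem 4(ii). Both questions remain open.

## Appendix A. Auxiliary lemmas

Assumption 1 is in force in all appendices. For $p,z\in\mathbb R^n$, put $e=p-z$ and $w_j=r_j(1-p_j-z_j)$. Then
$$E_i(p)-E_i(z)=-(1+w_i)e_i+\sum_jC_{ji}w_je_j.\tag{A.1}$$
In particular, the Jacobian of $E$ at $p^*$ is
$$D=(C^\top-I_n)\operatorname{diag}(\omega)-I_n,\qquad\omega_j=r_j(1-2p_j^*).$$
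Call step sizes $\theta_i$ *admissible* if $0<\theta_i\le1-a_i=1/(1+r_i)$. For such steps, write $H(p)=p+\operatorname{diag}(\theta)E(p)$. The choice $\theta_i=1-a_i$ gives $H=F$.

**Lemma A.1.** (Linearization) *For admissible steps, an eigenvector $e$ of $I_n+\operatorname{diag}(\theta)D$ whose eigenvalue has modulus at least one satisfies*
$$(1+\omega_i)|e_i|\le\sum_jC_{ji}|\omega_j||e_j|\qquad\text{for all }i.\tag{A.2}$$
*If (11) holds, there is no such eigenvector.*

*Proof.* The diagonal entries $1-\theta_i(1+\omega_i)$ are nonnegative, since $\omega_i\le r_i$. The triangle inequality then gives (A.2). Summing over $i$ yields $\sum_i(1+\omega_i-|\omega_i|)|e_i|\le0$.

Condition (11) says that $\omega_i\ge-1/2$ for all $i$, and at most one $\omega_i$ is negative. Hence $e$ is supported on a single index $i$, with $\omega_i=-1/2$. Since $C_{ii}=0$, (A.2) forces $e_i=0$, a contradiction. ∎

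To rescale all flows by a factor $t\ge0$, we use
$$h_t(\xi)=\tfrac12-\sqrt{\tfrac14-tg(\xi)}.$$
Wherever it is defined, $h_t\le1/2$ and $g(h_t(\xi))=tg(\xi)$. Moreover, $h_t(0)=0$, $h_t'(0)=t$, and $h_t''=\frac{t(t-1)}4(\frac14-tg)^{-3/2}$ where $tg<1/4$. This gives two regimes.

- For $t\le1$, the function $h_t$ is concave and subadditive on $[0,1]$. It satisfies $h_t(\xi)=h_t(1-\xi)$ and $h_t(\xi)\le t\xi$. In particular, $h_1(\xi)=\min\{\xi,1-\xi\}$.
- For $t>1$, it is convex and superadditive on its interval of definition in $[0,1/2]$, with slope at least $t$.

If $z=h_t(p)$ is defined and $E_j(p)=0$, then (5) gives
$$E_j(z)=\frac{1-t}n+tp_j-z_j.\tag{A.3}$$

In the rest of this appendix, individual 1 is dominant. Put $\mathcal R=\{2,\dots,n\}$, $r=r_1$ and $y^*=1-p_1^*\in(0,1/2)$, and write $p=(p_1,p_{\mathcal R})$.

**Lemma A.2.** (Response of the other individuals) *For each $y\in[0,1/2]$, there is a unique $q(y)\in[0,1/2]^{\mathcal R}$ with $E_{\mathcal R}(y,q(y))=0$, and $q$ is nondecreasing. Let $S(y)=\sum_{j\in\mathcal R}q_j(y)$. Then $q(y^*)=p^*_{\mathcal R}$, $S(y^*)=y^*$, and $y-S(y)$ is strictly increasing on $[y^*,1/2]$. In particular, $S<1/2$ on $[0,1/2]$.*

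*Proof.* On the cube $[0,1/2]^{\mathcal R}$, the map $z\mapsto F_{\mathcal R}(y,z)$ is nonnegative and order preserving. By (A.1), it contracts the norm $\sum_j|z_j|/(1-a_j)$ by the factor $\max_ja_j$. It therefore has at most one fixed point in the cube. If a point $z$ of the cube satisfies $E_{\mathcal R}(y,z)\le0$, then the order interval $[0,z]$ is invariant. In that case $q(y)$ exists, lies in $[0,z]$, and attracts $[0,z]$.

Since $g(y^*)=g(p_1^*)$, we have $q(y^*)=p^*_{\mathcal R}$ and $S(y^*)=y^*$.

Suppose that $q(y)$ exists, that $S(y)\le y$, and that $0<y<y'\le1/2$. Put $t=g(y')/g(y)>1$ and $z=h_t(q(y))$. Then $h_t(y)=y'$, and (A.3) gives $E_j(y',z)<0$ for all $j\in\mathcal R$. Thus $q(y')$ exists, and $q_j(y')\le F_j(y',z)<z_j$. Superadditivity and the slope bound give
$$y'-S(y')>h_t(y)-h_t(S(y))\ge y-S(y).$$
Taking $y=y^*$ proves existence and $S(y')\le y'$ on $[y^*,1/2]$. The same inequality then proves strict monotonicity there.

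Finally, $E_{\mathcal R}(y,q(y'))\le0$ whenever $0\le y\le y'$. This gives existence on $[0,y^*]$ and monotonicity of $q$. ∎

Let $\Lambda(y)=\frac1n+\sum_{j\in\mathcal R}C_{j1}r_jg(q_j(y))$ be the resulting inflow to individual 1. By (5) and (6),
$$E_1(y,q(y))=1-y-S(y),\qquad\Lambda(y)=1-S(y)+rg(y).\tag{A.4}$$

**Lemma A.3.** (Comparison) *Take admissible steps and $y\in[0,1/2]$, and define $V^\pm(p)=\sum_{j\in\mathcal R}[\pm(p_j-q_j(y))]_+/\theta_j$. If $0\le p_j+q_j(y)\le1$ for all $j\in\mathcal R$, and $\pm(g(p_1)-g(y))\le0$, then*
$$V^\pm(H(p))\le\big(1-\min_j\theta_j\big)V^\pm(p).$$
*If these hypotheses hold on a compact set $\Omega=H(\Omega)$, then $V^\pm=0$ on $\Omega$.*

*Proof.* Apply (A.1) with $z=(y,q(y))$. For $j\in\mathcal R$,
$$\frac{H_j(p)-q_j(y)}{\theta_j}=\Big(\frac1{\theta_j}-1-w_j\Big)e_j+\sum_{k\in\mathcal R}C_{kj}w_ke_k+C_{1j}r\big(g(p_1)-g(y)\big).$$
Since $0\le w_j\le r_j\le1/\theta_j-1$, the coefficients of $e$ are nonnegative. The coefficients of a given $e_j$ sum to at most $1/\theta_j-1$. Multiplying by $\pm1$, taking positive parts and summing proves the inequality. The last claim follows by maximizing $V^\pm$ over $\Omega$. ∎

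We next measure how much of a change in the outflow of individual 1 returns to them. For $w\in[0,\infty)^{\mathcal R}$, define a matrix $M(w)$ by
$$(M(w)u)_j=(1+w_j)u_j-\sum_{k\in\mathcal R}C_{kj}w_ku_k.$$
Its off-diagonal entries are nonpositive and its column sums are $1+C_{k1}w_k>0$. Hence $\det M(w)>0$ and $M(w)^{-1}\ge0$. Let $u(w)$ solve $M(w)u=(C_{1j})_{j\in\mathcal R}$. Summing these equations shows that
$$\phi(w):=\sum_{k\in\mathcal R}C_{k1}w_ku_k(w)=1-\sum_{k\in\mathcal R}u_k(w)\in[0,1).$$
We write $\phi(y,y')$ for the value of $\phi$ at $w_j=r_j(1-q_j(y)-q_j(y'))$.

**Lemma A.4.** (Return gain) *For $y,y',y''\in[0,1/2]$ with $y'\le y''$,*
$$S(y')-S(y)=(1-\phi(y,y'))\,r\,(g(y')-g(y)),\tag{A.5}$$
$$\frac{\phi(y,y'')}{1-\phi(y,y'')}\ge\frac{\phi(y,y')}{1-\phi(y,y')}\cdot\frac{1-S(y)-S(y'')}{1-S(y)-S(y')}.\tag{A.6}$$

*Proof.* By (A.1), $q(y')-q(y)=r(g(y')-g(y))u(w)$. Summing the entries gives (A.5).

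The variable $w_j$ occurs only in column $j$ of $M(w)$. By Cramer's rule, $\phi\det M$ and $(1-\phi)\det M$ are affine in $w_j$. Both are nonnegative for all $w_j\ge0$, so their coefficients are nonnegative. Multiplying $w_j$ by $t_j\in(0,1]$ therefore leaves $\phi/(1-\phi)$ at least $t_j$ times its previous value.

Passing from $y'$ to $y''$ multiplies each $w_j$ by
$$t_j=1-\frac{q_j(y'')-q_j(y')}{1-q_j(y)-q_j(y')}\in(0,1].$$
Now (A.6) follows from
$$\prod_jt_j\ge1-\sum_j(1-t_j)\ge1-\frac{S(y'')-S(y')}{1-S(y)-S(y')}.\qquad∎$$

The next lemma is the step that turns invariance into a small-gain inequality.

**Lemma A.5.** (Loop gain) *Suppose that $r>0$ and $\frac12-S(\frac12)\le\frac1{4r}$. Let $\frac12\le L\le U\le1$ satisfy $U<\frac1{2a_1}$ and $U+rg(U)\le\Lambda(1-L)$. Then*
$$r(U+L-1)\big(1+\phi(1-L,1-U)\big)<1.$$

*Proof.* Put $X=r(U-\frac12)$ and $Y=r(L-\frac12)$. Since $\frac1{2a_1}=\frac12+\frac1{2r}$, we have $0\le Y\le X<\frac12$. Put also
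$$P=r\big(\tfrac12-S(1-U)\big),\qquad Q=r\big(\tfrac12-S(1-L)\big),\qquad Z=r\big(\tfrac12-S(\tfrac12)\big).$$
These three numbers are positive, and $Z\le\frac14$. Write $\phi=\phi(1-L,1-U)$ and $\phi_0=\phi(1-L,\frac12)$. The hypothesis on $U$, (A.4) and (A.5) give
$$Q\ge X-X^2+Y^2,\qquad P-Q=(1-\phi)(X^2-Y^2),\qquad Q-Z=(1-\phi_0)Y^2.\tag{A.7}$$

Let $\Sigma=X+Y$, and suppose that $\Sigma(1+\phi)\ge1$. Then $\frac12<\Sigma<1$ and $Y>0$. Moreover, $\alpha:=(1-\Sigma)/\Sigma$ lies in $(0,\phi]$. By (A.7),
$$\phi_0Y^2=Y^2-Q+Z\le(\tfrac12-X)^2\le\alpha^2Y^2.$$
The last step uses $\Sigma(\frac12-X)-(1-\Sigma)Y=(X-Y)(\frac12-\Sigma)\le0$. Thus $\phi_0\le\alpha^2$, and (A.6) yields
$$\frac{\alpha^2}{1-\alpha^2}\ge\frac\alpha{1-\alpha}\cdot\frac{Q+Z}{Q+P}.$$
Since $\alpha/(1+\alpha)=1-\Sigma$ and $Z>0$, it follows that $Q<(1-\Sigma)(P+Q)$.

We also have $P-Q\le(1-\alpha)\Sigma(X-Y)=(2\Sigma-1)(X-Y)$. Substituting this bound and dividing by $2\Sigma-1$ gives $Q<(1-\Sigma)(X-Y)$. But the first inequality in (A.7) reads $Q\ge Y+(1-\Sigma)(X-Y)$, a contradiction. ∎

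## Appendix B. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Let $\|e\|=\sum_i|e_i|/(1-a_i)$ and $\kappa=\max_ja_j\max\{1-2\mu_j,2\nu_j\}$. By (8), $\kappa<1$. Identity (A.1) gives
$$\|F(p)-F(z)\|\le\sum_ja_j\big(|p_j+z_j|+|1-p_j-z_j|\big)\frac{|p_j-z_j|}{1-a_j}.$$
Consequently,
$$\|F(p)-F(z)\|\le\kappa\|p-z\|\tag{B.1}$$
whenever $p\in\mathcal B$ and each $j\in\mathcal V_{\rm p}$ has either $z_j=p_j$ or $z_j\in[0,1/2]$.

If no member of $\mathcal V_{\rm p}$ is dominant, then (B.1) with $z=p^*$ proves convergence, and Lemma A.1 proves exponential stability. From now on, let $1\in\mathcal V_{\rm p}$ be dominant. Fix a trajectory in $\mathcal B$, with limit set $\Omega$.

*Step 1: bounds on the limit set.* Define an auxiliary sequence by
$$z_1(s)=[p_1(s)]_+,\qquad z_{\mathcal R}(0)=0,\qquad z_{\mathcal R}(s+1)=F_{\mathcal R}(z(s)).$$
Since $\nu_1\le1$, we have $0\le g(z_1(s))\le\frac14$. By induction, $0\le z_{\mathcal R}(s)\le q(\frac12)$. In particular $F_1(z(s))\ge0$, so
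$$|p_1(s+1)-z_1(s+1)|=[-F_1(p(s))]_+\le|F_1(p(s))-F_1(z(s))|.$$
As $z_1(s)$ equals $p_1(s)$ or $0$, estimate (B.1) applies and gives $\|p(s)-z(s)\|\to0$. Hence $0\le p_1\le\nu_1$ and $0\le p_{\mathcal R}\le q(\frac12)$ on $\Omega$.

*Step 2: individual 1 eventually perceives a majority.* Let $L$ and $U$ be the minimum and maximum of $p_1$ on $\Omega$. Choose $y_-,y_+\in[0,\frac12]$ so that $g(y_-)$ and $g(y_+)$ are the minimum and maximum of $g$ on $[L,U]$. Thus $y_-=\min\{L,1-U\}$.

Lemma A.3 gives $q(y_-)\le p_{\mathcal R}\le q(y_+)$ on $\Omega$. Since $F(\Omega)=\Omega$, we obtain $U\le a_1U^2+(1-a_1)\Lambda(y_+)$ and $L\ge a_1L^2+(1-a_1)\Lambda(y_-)$. Equivalently,
$$U+rg(U)\le\Lambda(y_+),\qquad L+rg(L)\ge\Lambda(y_-).\tag{B.2}$$
Subtracting, and using (A.4) and (A.5), gives
$$U-L\le r\big(g(L)-g(U)\big)+\phi(y_+,y_-)\,r\big(g(y_+)-g(y_-)\big).\tag{B.3}$$

If $y_-=L$, then (B.2) and (A.4) give $L\ge1-S(L)>\frac12$, which is impossible. So $y_-=1-U<L$, and $U>\frac12$. If $L\le\frac12$, then (B.3) and $U<\frac12+\frac1{2r}$ give
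$$U-L\le2r\big(\tfrac14-g(U)\big)=2r\big(U-\tfrac12\big)^2<U-\tfrac12,$$
again a contradiction. Therefore $L>\frac12$, $y_+=1-L$, and $\nu_1>\frac12$.

*Step 3: use of invariance.* The set $\mathcal B$ is an invariant product of intervals and contains $(\frac12,0)$. It thus contains $(\frac12,z)$ for every iterate $z$ of $0$ under $F_{\mathcal R}(\frac12,\cdot)$. These iterates converge to $q(\frac12)$, by the proof of Lemma A.2. Hence $(\nu_1,q(\frac12))\in\mathcal B$.

Invariance now gives $F_1(\nu_1,q(\frac12))\le\nu_1$, so
$$\Lambda(\tfrac12)\le\nu_1+rg(\nu_1)\le\max_\xi\big(\xi+rg(\xi)\big)=\frac12+\frac r4+\frac1{4r}.$$
By (A.4), this says that $\frac12-S(\frac12)\le\frac1{4r}$. Together with (B.2) and (8), it verifies the hypotheses of Lemma A.5.

Inequality (B.3) now reads
$$U-L\le(U-L)\,r(U+L-1)\big(1+\phi(1-L,1-U)\big),$$
so Lemma A.5 forces $U=L$. Then $\Omega$ is a single nonnegative equilibrium, which must be $p^*$.

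*Step 4: exponential stability.* Put $\beta=-\omega_1=r(2p_1^*-1)$ and $\phi=\phi(y^*,y^*)$. Lemma A.5, with $L=U=p_1^*$, gives $\beta(1+\phi)<1$.

Let $e$ satisfy (A.2). The inequalities for $j\in\mathcal R$, together with $M(\omega_{\mathcal R})^{-1}\ge0$, give $|e_{\mathcal R}|\le\beta|e_1|u(\omega_{\mathcal R})$. The inequality for individual 1 then gives $(1-\beta)|e_1|\le\phi\beta|e_1|$. Hence $e=0$. By Lemma A.1, the Jacobian of $F$ at $p^*$ has spectral radius below one. ∎

### B. Proof of Theorem 2

Statement (i) follows from Lemma A.1. For (ii), it suffices to find $\nu\ge p^*$ such that $\Gamma_n(0,\nu)$ satisfies the hypotheses of Theorem 1.

If no member of $\mathcal V_{\rm p}$ is dominant, then $F$ is nonnegative and order preserving on $\Gamma_n(0,p^*)$, and we take $\nu=p^*$.

Otherwise, let $1\in\mathcal V_{\rm p}$ be dominant. By (A.5), $S(\frac12)>y^*$, so (A.4) gives $\Lambda(\frac12)<p_1^*+r/4$. We choose $\nu_1\in[p_1^*,1]$ with $\nu_1<\frac1{2a_1}$ and $\nu_1+rg(\nu_1)\ge\Lambda(\frac12)$, as follows.

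- If $a_1<\frac12$, take $\nu_1=1$ and use (12).
- If $a_1\ge\frac12$, then $p_1^*\le\tau(a_1)<\frac1{2a_1}\le1$. At $\xi=\frac1{2a_1}$, we have $\xi+rg(\xi)=\tau(a_1)+r/4>\Lambda(\frac12)$. Take $\nu_1$ slightly below $\frac1{2a_1}$.

Put $\nu=(\nu_1,q(\frac12))\ge p^*$. On $\Gamma_n(0,\nu)$ we have $F\ge0$, $F_{\mathcal R}\le q(\frac12)$, and $F_1\le a_1\nu_1^2+(1-a_1)\Lambda(\frac12)\le\nu_1$. This hyperrectangle is therefore positively invariant, and it satisfies (8). ∎

## Appendix C. Proof of Theorem 3

Put $\beta=\frac a{1-a}(2\sigma-1)$. Then $\sigma>\tau(a)$ is equivalent to $\beta>\frac12$, and $\sigma>\frac1{2a}$ is equivalent to $\beta>1$.

### A. The networks

Fix $m\ge2$ and $\varepsilon_1,\dots,\varepsilon_m\in(0,1)$. The *ring* consists of $4m+2$ nodes on the cycle
$$1\to z_0\to u_1\to v_1\to w_1\to z_1\to u_2\to\cdots\to w_m\to z_m\to1,$$
together with the back edges $w_k\to u_k$. We call $\{u_k,v_k,w_k,z_k\}$ *block $k$*, for $1\le k\le m$. The other $n-4m-2$ nodes are *leaves*, each with a single edge to node 1. The edge $w_k\to z_k$ has weight $\varepsilon_k$, the edge $w_k\to u_k$ has weight $1-\varepsilon_k$, and all other edges have weight one.

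Let $f=\frac a{1-a}g(\sigma)$ and $f'=\frac{\sigma-1/n}{n-4m-2}$. For large $n$, we have $0<f'<1/n$. Prescribe powers and flows as follows.

| Node $j$ | Power $p_j^*$ | Flow $f_j$ |
|---|---|---|
| $1$ | $\sigma$ | $f$ |
| $z_0,\dots,z_m$ | $1/n$ | $f$ |
| $u_k,v_k,w_k$ | $1/n$ | $f/\varepsilon_k$ |
| leaf | $1/n-f'$ | $f'$ |

Define the susceptibilities by $r_j=f_j/g(p_j^*)$. Then $a_1=a$, all $a_j$ lie in $(0,1)$, and substitution in (5) gives $E(p^*)=0$. With $\bar\omega=fn(n-2)/(n-1)$, the slopes are
$$\omega_1=-\beta,\qquad\omega_{z_k}=\bar\omega,\qquad\omega_{u_k}=\omega_{v_k}=\omega_{w_k}=\bar\omega/\varepsilon_k.$$

### B. Linearization of a consistent rule

Let $J$ be the Jacobian of a consistent rule at $p^*$. Leaves have no in-neighbors, so $J$ is block triangular. Every eigenvalue of its ring submatrix $J_\circ$ is therefore an eigenvalue of $J$. We claim that
$$J_\circ=I+\operatorname{diag}(\gamma)D_\circ\tag{C.1}$$
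for some real gains $\gamma_i$, where $D_\circ$ is the ring submatrix of $D$.

The matrix $D$ is invertible by Proposition 1, whose proof does not use this appendix. By the implicit function theorem and (6), $p^*$ depends smoothly on $r_1,\dots,r_n$, with
$$\partial p^*/\partial r_l=-g(p_l^*)\,D^{-1}(C^\top-I_n)\mathbf e_l.$$

Fix a ring node $i$. Put $N_i=\mathcal N_i^+\cup\{i\}$, and write row $i$ of $J-I_n$ as $\pi^\top D$. Let $l\notin N_i$. Changing $r_l$ does not change the update function of $i$, so differentiating the fixed-point equation of $i$ gives $\pi^\top D\,\partial p^*/\partial r_l=0$. This means that $(C\pi)_l=\pi_l$. Locality also gives
$$0=(\pi^\top D)_l=\omega_l\big((C\pi)_l-\pi_l\big)-\pi_l.$$
Hence $\pi_l=(C\pi)_l=0$ for all $l\notin N_i$.

Now let $j$ be a ring in-neighbor of $i$, and let $l$ be the predecessor of $j$ on the displayed cycle. By construction, $l\notin N_i$, and $j$ is the only out-neighbor of $l$ in $N_i$. Thus $(C\pi)_l=0$ gives $\pi_j=0$. So $\pi$ is supported on $i$ and the leaves. The rows of $D$ that belong to leaves vanish on the ring columns, which proves (C.1) with $\gamma_i=\pi_i$.

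For a ring in-neighbor $j$ of $i$, we have $J_{ij}=\gamma_iC_{ji}\omega_j$ with $\omega_j\ne0$. So $\gamma_i$ is determined by the local data of $i$. It follows that $\gamma_1$ and $\gamma_{z_0}$ do not depend on any $\varepsilon_k$, and that the gains in block $k$ depend only on $\varepsilon_k$. If the rule is anonymous, blocks with equal $\varepsilon_k$ have equal gains.

If a gain vanishes, then $1$ is an eigenvalue of $J$, and $p^*$ is not exponentially stable. For system (4), the gains are $\gamma_i=1-a_i\ne0$. It therefore suffices to refute the following hypothesis.

**(H)** For all $\varepsilon_1,\dots,\varepsilon_m$, all gains are nonzero and $J_\circ$ has spectral radius at most one.

### C. The characteristic equation

Assume (H), and put $d_j(\zeta)=1+(1+\zeta/\gamma_j)/\omega_j$. In the variables $\tilde e_j=\omega_je_j$, the equation $J_\circ e=(1+\zeta)e$ reads $d_j\tilde e_j=\sum_iC_{ij}\tilde e_i$, with the sum over the ring. Define the real polynomials
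$$T=d_1d_{z_0},\qquad B_k=\frac{d_{z_k}\big(d_{u_k}d_{v_k}d_{w_k}-1+\varepsilon_k\big)}{\varepsilon_k}.$$
Back substitution from $\tilde e_{z_m}=1$ gives $\tilde e_{z_{k-1}}=B_k\tilde e_{z_k}$. It produces an eigenvector whenever
$$T(\zeta)B_1(\zeta)\cdots B_m(\zeta)=1.\tag{C.2}$$
By (H), equation (C.2) has no root with positive real part.

The values at zero are
$$T(0)=\Big(1-\frac1\beta\Big)\Big(1+\frac1{\bar\omega}\Big),\qquad B_k(0)=\Big(1+\frac1{\bar\omega}\Big)\Big(1+\frac3{\bar\omega}+\frac{3\varepsilon_k}{\bar\omega^2}+\frac{\varepsilon_k^2}{\bar\omega^3}\Big).$$
Let $B_0=\lim_{\varepsilon_k\to0}B_k(0)$. Note that $\bar\omega\to\infty$ as $n\to\infty$.

By (H), the eigenvalues of $J_\circ-I$ have modulus at most $2$. The ring has no cycle of length two, so
$$\sum_j\gamma_j^2(1+\omega_j)^2=\operatorname{tr}\big((J_\circ-I)^2\big)\le4n.$$
Thus $|\gamma_j\omega_j|\le2\sqrt n$ on every block. The leading coefficient of the quartic $B_k$ has modulus at least $1/(16n^2\varepsilon_k)$, and so it diverges as $\varepsilon_k\to0$.

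*Proof of (i).* Since $|1-1/\beta|<1$, we can choose $m\ge5$ with $|1-1/\beta|<\cos^m(2\pi/m)$. For all large $n$,
$$|T(0)|B_0^m<\cos^m(2\pi/m).\tag{C.3}$$
Fix such an $n$. Set all $\varepsilon_k=\varepsilon$, so that all $B_k$ equal one polynomial $B$, and let $\varepsilon\to0$.

*Case 1: $T(0)\ne0$.* Choose $\delta>0$ so that the largest modulus of a nonconstant coefficient of $B(\delta\zeta)$ is one. Then $\delta\to0$. Along a subsequence, $B(\delta\zeta)$ converges to a nonconstant real polynomial $\bar B$ with $\bar B(0)=B_0$. The rescaled equation (C.2) tends to $T(0)\bar B^m=1$. By Hurwitz's theorem, $\bar B-\eta$ has no root with positive real part, for any $m$-th root $\eta$ of $1/T(0)$.

One such $\eta_1$ has argument in $(0,2\pi/m]$. It is not real, and $\operatorname{Re}\eta_1>B_0$ by (C.3). Another, $\eta_2$, has negative real part. For $\eta\in\{\eta_1,\eta_2\}$, the reciprocals of the roots of $\bar B-\eta$ sum to $\bar B'(0)/(\eta-B_0)$. This sum must have nonpositive real part for both choices, so $\bar B'(0)=0$.

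The sum is then zero, which forces all roots of $\bar B-\eta_1$ onto the imaginary axis. Their product is thus real or purely imaginary. But it is a nonzero real multiple of $B_0-\eta_1$, which is neither.

*Case 2: $T(0)=0$.* Here $T'(0)\ne0$. Normalize $\delta^{1/m}B(\delta\zeta)$ in the same way. Again $\delta\to0$, and a subsequence converges to a nonconstant polynomial $\bar B$, now with $\bar B(0)=0$. By Hurwitz's theorem, the nonconstant polynomial $1-T'(0)\zeta\bar B(\zeta)^m$ has no root with positive real part.

This polynomial is $1+O(\zeta^3)$, so the reciprocals of its roots have zero sum and zero sum of squares. The first fact makes them purely imaginary, which contradicts the second.

*Proof of (ii).* Now $\beta>1$. Take $m=2$ and $\varepsilon_1=\varepsilon_2=\frac12$. For large $n$, we have $0<T(0)B_1(0)B_2(0)<1$. The nonconstant polynomial $TB_1B_2$ never equals one on $[0,\infty)$. It therefore tends to $-\infty$ and has a zero $\zeta_0>0$.

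Suppose that $TB_1$ vanishes at $\zeta_0$; the case of $TB_2$ is symmetric. Keep $\varepsilon_1$ fixed and let $\varepsilon_2\to0$, so that $TB_1$ does not change. Divide $TB_1B_2-1$ by the largest modulus of a coefficient of $B_2$, which diverges. Along a subsequence, the quotient converges to a nonzero polynomial multiple of $TB_1$. By Hurwitz's theorem, (C.2) has roots near $\zeta_0$, contrary to (H). ∎

## Appendix D. Proofs of Proposition 1 and Theorem 4

### A. Proof of Proposition 1

With the common step $\theta$,
$$H_i(p)=(1-\theta-\theta r_i)p_i+\theta r_ip_i^2+\theta\Big(\frac1n+\sum_jC_{ji}r_jg(p_j)\Big),$$
where $1-\theta-\theta r_i\ge0$. Hence $H_i\ge\theta/n$ on $[0,1]^n$, and
$$p\ge z\ge0\ \text{ and }\ g(p)\ge g(z)\quad\Longrightarrow\quad H(p)\ge H(z).\tag{D.1}$$

Along a trajectory in $[0,1]^n$, saturation can only lower the entries. By (6),
$$\mathbf 1_n^\top p(s+1)-1\le\mathbf 1_n^\top H(p(s))-1=(1-\theta)\big(\mathbf 1_n^\top p(s)-1\big).$$
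Thus $\limsup_s\mathbf 1_n^\top H(p(s))\le1$. Since every entry is at least $\theta/n$, all entries are eventually below one. From then on saturation is inactive, and $\mathbf 1_n^\top p(s)\to1$. So the limit set satisfies $\Omega\subset\Delta_n$ and $H(\Omega)=\Omega$.

*Step 1: a lower bound.* Let $t$ be the largest number in $[0,1]$ such that $p\ge z:=h_t(p^*)$ for all $p\in\Omega$. For $p\in\Omega$, subadditivity and symmetry give
$$1-p_j\ge\sum_{k\ne j}h_t(p_k^*)\ge h_t(1-p_j^*)=z_j.$$
Thus $z_j\le p_j\le1-z_j$, and $g(p)\ge g(z)$. By (D.1) and (A.3),
$$H(p)\ge H(z)\ge z+\frac{\theta(1-t)}n\mathbf 1_n.$$
Since $H(\Omega)=\Omega$, maximality forces $t=1$. Hence both $p_j$ and $1-p_j$ are at least $\min\{p_j^*,1-p_j^*\}$ on $\Omega$.

If nobody is dominant, this gives $\Omega=\{p^*\}$, and Lemma A.1 completes the proof. Otherwise, let individual 1 be dominant. Then $p_{\mathcal R}\ge p^*_{\mathcal R}$ and $y^*\le p_1\le1-y^*$ on $\Omega$.

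*Step 2: individual 1 eventually perceives a majority.* Let $y\in[y^*,\frac12]$ be the minimum of $\min\{p_1,1-p_1\}$ on $\Omega$. For $p\in\Omega$, we have $g(p_1)\ge g(y)$, and
$$p_j+q_j(y)\le1-y+S(y)\le1\qquad\text{for }j\in\mathcal R.$$
Lemma A.3 gives $p_{\mathcal R}\ge q(y)$ on $\Omega$. So (D.1) applies with $z=(y,q(y))$, and (A.4) yields
$$H_1(p)\ge y+\theta(1-y-S(y))>y.$$
Thus $p_1>y$ on $\Omega$, and the minimum defining $y$ is attained at a point $\hat p\in\Omega$ with $\hat p_1=1-y$.

Put $\delta=\frac12-S(\frac12)>0$ and $N(p)=\sum_{j\in\mathcal R}[p_j-q_j(\frac12)]_+$. By Lemma A.2,
$$N(\hat p)\le\sum_{j\in\mathcal R}\big(\hat p_j-q_j(y)\big)=y-S(y)\le\delta.$$
The trajectory therefore satisfies $N(p(s))<2\delta$ at some time after saturation has stopped.

Whenever $N(p)<2\delta$, we have $p_j+q_j(\frac12)\le2S(\frac12)+2\delta=1$ for $j\in\mathcal R$. Also $g(p_1)\le g(\frac12)$ always holds. Lemma A.3 then gives $N(H(p))\le(1-\theta)N(p)$. By induction, $N(p(s))\to0$. Hence $p_{\mathcal R}\le q(\frac12)$ and $p_1>\frac12$ on $\Omega$.

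*Step 3: identification of the limit.* Let $y'\in[y^*,\frac12)$ be the maximum of $1-p_1$ on $\Omega$. Then $g(p_1)\le g(y')$ on $\Omega$, and Lemma A.3 gives $p_{\mathcal R}\le q(y')$. Summing the entries gives $y'\le S(y')$, so $y'=y^*$ by Lemma A.2. Together with Step 1, this shows that $\Omega=\{p^*\}$.

*Step 4: exponential stability.* Let $e$ be an eigenvector of $I_n+\theta D$ whose eigenvalue has modulus at least one. Since $\mathbf 1_n^\top(I_n+\theta D)=(1-\theta)\mathbf 1_n^\top$, we have $\sum_je_j=0$.

Put $\chi(\xi)=g(\xi)/|1-2\xi|$ and $K=\max_j|e_j|/\chi(p_j^*)>0$. For $j\in\mathcal R$, inequality (A.2) and $E_j(p^*)=0$ give
$$(1+\omega_j)|e_j|\le K\sum_kC_{kj}r_kg(p_k^*)<K\big(p_j^*+r_jg(p_j^*)\big)\le K(1+\omega_j)\chi(p_j^*).$$
The function $\chi(\xi)/\xi$ is increasing on $(0,\frac12)$, so $\chi$ is superadditive there. Hence
$$|e_1|\le\sum_{j\in\mathcal R}|e_j|<K\chi(y^*)=K\chi(p_1^*).$$
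No index attains the maximum $K$, a contradiction. ∎

### B. Proof of Theorem 4

For $s\ge n-1$, the value $c_i(s)$ is the largest susceptibility among $i$ and the nodes with a path to $i$. From then on, the steps $\theta_i=1-c_i$ are constant and admissible, and $p(s)\in[0,1]^n$.

*Proof of (i).* The vector (1) lies in $[0,1]^n$ and makes the bracket in (15) vanish. Before saturation, the update is affine, with a linear part $\Phi$ whose entries are nonnegative. Since $W$ is row-stochastic, $\sum_i\Phi_{ij}/\theta_i=(1-\theta_j)/\theta_j$. So $\Phi$ contracts the norm $\sum_i|e_i|/\theta_i$ by the factor $\max_ia_i$. Saturation does not increase distances in this norm, which proves (i).

*Proof of (ii).* The update is now $G(p)=\operatorname{sat}(p+\operatorname{diag}(\theta)E(p))$. Let $\mathcal K$ be a strongly connected component, and let $\mathcal U\supset\mathcal K$ be the set of nodes with a path to $\mathcal K$. All members of $\mathcal K$ use the step $\theta_{\mathcal K}=1-\max_{j\in\mathcal U}a_j$. Let $G_{\mathcal K}$ be their update on $[0,1]^{\mathcal K}$ when the coordinates in $\mathcal U\setminus\mathcal K$ are frozen at their values in $p^*$.

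Form an auxiliary network by setting $a_j=0$ for all $j\notin\mathcal U$. This does not change $E_j$ for $j\in\mathcal U$. The auxiliary equilibrium agrees with $p^*$ on $\mathcal U$, because the values $\frac1n+\sum_{k\in\mathcal U}C_{kj}r_kg(p_k^*)$ for $j\notin\mathcal U$ complete $p^*_{\mathcal U}$ to a nonnegative equilibrium.

Proposition 1 applies to the auxiliary network with step $\theta_{\mathcal K}$. Coordinates in $\mathcal U\setminus\mathcal K$ that all start at equilibrium stay there, and the coordinates in $\mathcal K$ then follow $G_{\mathcal K}$. Thus $p^*_{\mathcal K}$ is exponentially stable for $G_{\mathcal K}$ and attracts $[0,1]^{\mathcal K}$ uniformly.

Now let $\Omega$ be the limit set of a trajectory of $G$, and go through the components in topological order. Suppose that the coordinates upstream of $\mathcal K$ agree with $p^*$ on $\Omega$. Then the projection $\Omega_{\mathcal K}$ satisfies $G_{\mathcal K}(\Omega_{\mathcal K})=\Omega_{\mathcal K}$, and uniform attraction gives $\Omega_{\mathcal K}=\{p^*_{\mathcal K}\}$. By induction, $\Omega=\{p^*\}$.

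Finally, the Jacobian of $G$ at $p^*$ is block triangular, and its diagonal blocks are the Jacobians of the maps $G_{\mathcal K}$. Its spectral radius is therefore below one, and the convergence is exponential. ∎
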